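\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\textbf{Time-varying Formation Tracking of Multiple Manipulators:\\
Exact Finite-time and Fixed-time Criteria\\ for Distributed PD Control of Power Type}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ge, Guan, Yang, Li and Wang showed that a nonlinear PD law with a distributed estimator lets manipulators with known dynamics track a leader of bounded jerk in formation and in finite time. Their theorem requires an undirected graph and exponents related by $\alpha_2=2\alpha_1/(1+\alpha_1)$. This paper replaces both requirements by necessary and sufficient conditions. The position feedback $f$ and the velocity feedback $g$ may be any odd functions with two-sided power-type growth. Put $h=g^{-1}\circ f$ and $Q(r)=h(r)^2/(rf(r))$. For necessity we assume that $Q$ has limits, possibly infinite, at $0$ and $\infty$. On leader-rooted graphs that are undirected, acyclic or, more generally, componentwise detail-balanced, tracking is finite-time if and only if $1/g+1/h$ is integrable at $0$. With a fixed-time estimator, it is fixed-time if and only if $1/g+1/h$ is integrable on $(0,\infty)$. The same properties are attainable on every leader-rooted directed graph, with a gain depending on the graph, if and only if $Q$ is also bounded. In the fixed-time case the worst settling time after estimation then tends to $\int_0^\infty dr/h(r)$ as the gain grows, on every such graph. For pure powers, the exact finite-time range on undirected graphs is $0<\alpha_1<\alpha_2<1$, while the relation of Ge et al.\ is exactly what is needed to handle all directed graphs.
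\end{abstract}

\section{Introduction}

A team of manipulators that follows a leader often has to change its formation on the way. Each formation should be reached before the next one is requested, so the tracking errors must vanish in finite time. Ge, Guan, Yang, Li and Wang \cite{Ge} solved this problem by combining inverse dynamics, a sliding-mode estimator of the kind introduced in \cite{CRM}, and a nonlinear PD protocol of the kind studied in \cite{WH}. The protocol applies fractional powers $\alpha_1$ and $\alpha_2$ to the summed position and velocity errors. Theorem~1 of \cite{Ge} gives finite-time tracking when the graph of the followers is undirected and
\begin{equation}\label{hom}
0<\alpha_1<1,\qquad \alpha_2=\frac{2\alpha_1}{1+\alpha_1}.
\end{equation}
Symmetry of the graph provides an energy function, and \eqref{hom} provides homogeneity. The settling time is not estimated, and the interval between formation changes is assumed to be long enough.

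Later work has reached stronger convergence properties or more general graphs through other designs. Fixed-time control, in which the settling time is bounded over all initial states \cite{Pol}, was developed for networks of integrator chains in \cite{Zuo}. Dong and Chen \cite{DC} obtained fixed-time synchronization of uncertain Euler--Lagrange systems on directed graphs. Their leader is generated by a known linear system, and each agent estimates the whole leader state and then tracks its own estimate. Homogeneous consensus protocols were designed for strongly connected graphs in \cite{LLP} and for leader following without overshoot in \cite{LPWZ}. A Lyapunov framework for homogeneous sliding-mode algorithms of any order, with applications on undirected graphs, appears in \cite{AL}. All these results are sufficient conditions for particular designs.

More precise information is available in special cases. For a scalar equation $\dot r=-h(r)$, finite-time convergence is equivalent to the Osgood-type condition $\int_0 dr/h<\infty$ \cite{Haimo}. For a single double integrator with power feedback, exponents outside \eqref{hom} were considered by Haimo \cite{Haimo}, and the range $0<\alpha_1<\alpha_2<1$ is due to Zavala-R\'io, Sanchez and Zamora-G\'omez \cite{ZSZ}. Related sufficient conditions for inertial optimization dynamics are given in \cite{Shi}. For linear second-order consensus on directed graphs, complex Laplacian eigenvalues impose a lower bound on the damping \cite{YCC}. To our knowledge, it has not been determined which nonlinear PD laws give finite-time or fixed-time tracking in a network.

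We answer this question for feedback functions of power type, under a mild regularity assumption (A3 below) that is used only for necessity. The contributions are the following.
i) On leader-rooted graphs whose strongly connected components are detail-balanced, two scalar integrals decide finite-time and fixed-time tracking, whatever the gains (Theorem~\ref{t1}). In particular, \eqref{hom} is replaced by the exact condition $0<\alpha_1<\alpha_2<1$.
ii) One further scalar function decides which laws work on all leader-rooted directed graphs, either locally for every gain or globally for a sufficiently large, graph-dependent gain (Theorem~\ref{t2}). When the condition on this function fails, a directed cycle of four agents is a counterexample.
iii) For the fixed-time laws in ii), the high-gain limit of the worst settling time is computed and is the same for all these graphs. This turns the assumption of \cite{Ge} on the switching interval into a design specification (Corollary~\ref{c3}).

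The proofs build on three classical ideas: adding a cross term to an energy function \cite{MM}, separating time scales, and Chetaev's instability argument \cite{Khalil}. They do not use homogeneity.

Section~2 contains the model and two lemmas. Section~3 states and proves the criteria, Section~4 applies them to examples, and Section~5 concludes.

\section{Preliminaries}

We write $|\cdot|$ for the maximum norm and $\sig(r)^\alpha=|r|^\alpha\sgn(r)$. Scalar functions act on vectors componentwise. The notation $A\lesssim B$ means $A\le CB$ with a constant $C$ independent of the state, and $A\asymp B$ means $A\lesssim B\lesssim A$.

\subsection{System formulation}

As in \cite{Ge}, the manipulators and the leader satisfy
\begin{equation}\label{plant}
\mathcal H_i(q_i)\ddot q_i+\mathcal C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i\quad(i=1,\dots,n),
\qquad \dot x_0=v_0,\quad \dot v_0=a_0,
\end{equation}
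where $q_i,x_0\in\mathbb R^m$ and $\mathcal H_i$ is positive definite. The directed graph $\mathcal G$ has weights $w_{ij}\ge0$, with $w_{ii}=0$ and $w_{ij}>0$ when agent $i$ receives information from agent $j$. The weight $p_i\ge0$ is positive when agent $i$ receives information from the leader. Define $M\in\mathbb R^{n\times n}$ by
\[
(Mx)_i=\sum_j w_{ij}(x_i-x_j)+p_ix_i .
\]
We use the two assumptions of \cite{Ge}.

\medskip
\noindent\textbf{A1)} \emph{The graph is leader-rooted: every agent can be reached from the leader along a directed path.}

\noindent\textbf{A2)} \emph{$\beta_0:=\sup_{t\ge t_0}|\dot a_0(t)|<\beta$ for a known constant $\beta$.}

\medskip
We call $\mathcal G$ \emph{componentwise detail-balanced} if there are $\pi_i>0$ such that $\pi_iw_{ij}=\pi_jw_{ji}$ whenever $i$ and $j$ lie in the same strongly connected component. Undirected graphs and acyclic directed graphs have this property.

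Under A1, $M$ is a nonsingular M-matrix. Thus $M^{-1}$ is entrywise nonnegative, and the principal submatrices of $M$ are again nonsingular M-matrices. A symmetric nonsingular M-matrix is positive definite. See \cite[Ch.~6]{BP} for these facts. Put
\[
\xi=M^{-1}\mathbf 1,\qquad \bar\xi=\max_i\xi_i,\qquad
\chi=\max_i\sum_j|M_{ij}|\xi_j,\qquad
\|z\|=\max_i\frac{|(M^{-1}z)_i|}{\xi_i}.
\]
Then $\xi_i>0$, $\chi\ge1$, and $\|z\|\le|z|\le\chi\|z\|$.

\begin{lemma}\label{l1}
Let $z(t)\in\mathbb R^n$ be absolutely continuous with $\dot z=Md(t)$, let $z^*$ be a constant vector, and put $\delta=\|z-z^*\|$. For almost every $t$ with $\delta(t)>0$ there are an index $i$ and a sign $\sigma\in\{-1,1\}$ such that
\[
\sigma(z_i-z_i^*)\ge\delta,\qquad \dot\delta=\sigma d_i/\xi_i .
\]
\end{lemma}

\begin{proof}
Let $x=M^{-1}(z-z^*)$ and choose $i,\sigma$ with $\sigma x_i=\delta\xi_i$. Since $\sigma x_j\le\delta\xi_j$ and $M_{ij}\le0$ for $j\ne i$, we have $\sigma(Mx)_i\ge\delta(M\xi)_i=\delta$. The nonnegative function $\delta-\sigma x_i/\xi_i$ vanishes at $t$, so its derivative there is zero whenever it exists.
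\end{proof}

\subsection{Problem statement}

The desired formation changes at times $t_0<t_1<\cdots$. On $[t_s,t_{s+1})$ it is given by offsets $\eta_{si}\in\mathbb R^m$ with $\sum_i\eta_{si}=0$. Let $\bar q_i=q_i-\eta_{si}-x_0$. The objective is to make $\bar q$ vanish identically from some time before $t_{s+1}$. This gives
\begin{equation}\label{goal}
q_i-q_j=\eta_{si}-\eta_{sj},\qquad \frac1n\sum_iq_i=x_0,\qquad \dot q_i=v_0 .
\end{equation}
We first hold one formation and one graph on $[t_0,\infty)$. Switching is treated in Corollary~\ref{c3}.

\subsection{Functions of power type}

An odd function $f$, positive on $(0,\infty)$, is \emph{of power type} if there are $0<\gamma\le1\le\Gamma$ such that
\begin{equation}\label{pt}
\lambda^\gamma f(r)\le f(\lambda r)\le\lambda^\Gamma f(r)\qquad(r>0,\ \lambda\ge1).
\end{equation}
Such a function is an increasing homeomorphism of $\mathbb R$. It is locally Lipschitz away from $0$, and $\gamma\le rf'(r)/f(r)\le\Gamma$ almost everywhere. The class contains $\sig(\cdot)^\alpha$ for every $\alpha>0$ and is closed under positive linear combinations, composition and inversion.

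Throughout, $f$ and $g$ are of power type, and
\begin{equation}\label{defs}
\begin{gathered}
h=g^{-1}\circ f,\qquad P(r)=rf(r),\qquad Q(r)=\frac{h(r)^2}{P(r)},\\
I_0=\int_0^1\Big(\frac1{g}+\frac1{h}\Big)dr,\qquad
I_\infty=\int_1^\infty\Big(\frac1{g}+\frac1{h}\Big)dr .
\end{gathered}
\end{equation}
We fix $\gamma,\Gamma$ for which \eqref{pt} holds for each of $f,g,h$. The number $h(r)$ is the speed at which damping balances the restoring force at distance $r$. For $f=c_1r$ and $g=c_2r$, the function $Q=c_1/c_2^2$ is the squared quality factor of the oscillator. In general, small $Q(r)$ means strong damping at amplitude $r$. The necessity statements use one more assumption.

\medskip
\noindent\textbf{A3)} \emph{The limits $Q(0)=\lim_{r\downarrow0}Q(r)$ and $Q(\infty)=\lim_{r\to\infty}Q(r)$ exist in $[0,\infty]$.}

\begin{lemma}\label{l2}
For each $\varepsilon\in(0,1]$ there are $\mu>0$ and $0<\theta\le1/(8\chi)$, depending only on $\varepsilon,\chi,\gamma,\Gamma$, such that for every $\ell>0$, with $H=h(\ell)$,
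\begin{align}
&g(u+\varepsilon H)-g(u)\ge3\mu f(\ell)&&\text{if }|u|\le H,\label{inc}\\
&|f(x')-f(x)|\le\mu f(\ell),\quad |h(x')-h(x)|\le\varepsilon H&&\text{if }|x|\le\ell,\ |x'-x|\le4\chi\theta\ell.\label{mod}
\end{align}
\end{lemma}

\begin{proof}
Up to reflection, $[u,u+\varepsilon H]$ contains an interval $[x,x+\varepsilon H/4]$ with $\varepsilon H/4\le x\le2H$. By \eqref{pt}, $g$ increases on this interval by at least $((1+\varepsilon/8)^\gamma-1)(\varepsilon/4)^\Gamma g(H)$. Since $g(H)=f(\ell)$, this gives \eqref{inc}.

The functions $x\mapsto f(\ell x)/f(\ell)$ and $x\mapsto h(\ell x)/h(\ell)$ are bounded in absolute value by $|x|^\gamma$ on $[-1,1]$. Their derivatives are at most $\Gamma2^\Gamma/|x|$ for $0<|x|\le2$. They therefore have a common modulus of continuity on $[-2,2]$ that depends only on $\gamma,\Gamma$. This gives \eqref{mod}.
\end{proof}

\section{Time-varying formation tracking of multiple manipulators}

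Let $a_i$ be the estimate of $a_0$ held by agent $i$, and put
\[
\bar a_i=a_i-a_0,\qquad y_i=\sum_jM_{ij}\bar q_j,\qquad z_i=\dot y_i,\qquad e_i=\sum_jM_{ij}\bar a_j .
\]
Agent $i$ can compute $y_i,z_i,e_i$ from its own data and those of its neighbours. We consider the controller
\begin{subequations}\label{ctrl}
\begin{align}
\tau_i&=\mathcal H_i(q_i)u_i+\mathcal C_i(q_i,\dot q_i)\dot q_i+G_i(q_i),\qquad u_i=a_i-\Phi(y_i)-\Psi(z_i),\label{ctrla}\\
\dot a_i&=-\beta\sgn(e_i)-\kappa\sig(e_i)^2,\label{ctrlb}
\end{align}
\end{subequations}
where $\Phi,\Psi$ are continuous and odd and $\kappa\ge0$. The law of \cite{Ge} is the case $\kappa=0$, $\Phi(r)=\varphi(\sig(r)^{\alpha_1})$, $\Psi(r)=\psi(\sig(r)^{\alpha_2})$. Solutions of \eqref{ctrlb} are taken in Filippov's sense. Uniqueness is not assumed, and stability statements refer to all solutions.

Under \eqref{ctrla} we have $\ddot q_i=u_i$, so the $m$ coordinates decouple and we may take $m=1$. The errors satisfy
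\begin{equation}\label{err}
\dot y=z,\qquad \dot z=M\big(\bar a-\Phi(y)-\Psi(z)\big).
\end{equation}
We call \eqref{err} \emph{unforced} when $\bar a=0$.

The estimator converges by a known argument (cf.\ \cite{CRM}). Under A1 and A2, Lemma~\ref{l1} applied to $\delta=\|e\|$ gives
\begin{equation}\label{est}
\dot\delta\le-(\beta-\beta_0+\kappa\delta^2)/\bar\xi\qquad\text{while }\delta>0.
\end{equation}
Hence $\bar a$ is bounded and vanishes from a finite time $t_0+T_e$ on. If $\kappa>0$, then
\begin{equation}\label{Te}
T_e\le\frac{\pi\bar\xi}{2\sqrt{\kappa(\beta-\beta_0)}}.
\end{equation}
Every solution of the unforced system arises from a closed-loop solution with $\bar a(t_0)=0$.

\begin{definition}
Suppose that the origin of the unforced system is Lyapunov stable. Tracking is
\begin{itemize}
\item \emph{locally finite-time} if all unforced solutions starting near the origin reach it in finite time;
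\item \emph{finite-time} if every solution of \eqref{plant}, \eqref{ctrl} exists on $[t_0,\infty)$ and satisfies $\bar q=0$ on $[t_0+T,\infty)$ for some finite $T$;
\item \emph{fixed-time} if one $T$ serves for all these solutions.
\end{itemize}
If the origin is unstable, none of these properties holds. The supremum of the settling times of the unforced solutions is denoted by $T_{\max}$.
\end{definition}

Our first result needs no condition on the gains. It also allows $\Phi$ and $\Psi$ to be nonmonotone.

\begin{theorem}\label{t1}
Suppose that A1--A3 hold, that $\mathcal G$ is componentwise detail-balanced, and that $\Phi\asymp f$ and $\Psi\asymp g$ on $(0,\infty)$.
\begin{itemize}
\item[(i)] Tracking is finite-time if and only if $I_0<\infty$. The same condition characterizes locally finite-time tracking.
\item[(ii)] For $\kappa>0$, tracking is fixed-time if and only if $I_0+I_\infty<\infty$.
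\end{itemize}
The sufficiency statements hold without A3.
\end{theorem}

\begin{proof}
There are three steps. The first two prove sufficiency and necessity for the unforced system when $\Pi M$ is symmetric, where $\Pi=\diag(\pi_i)$. The third adds the estimator and passes to several components.

When $\Pi M$ is symmetric, $B=\Pi M^{-1}=\Pi(\Pi M)^{-1}\Pi$ is symmetric positive definite. The energy
\[
E=\tfrac12z^TBz+\sum_i\pi_i\int_0^{y_i}\Phi(r)\,dr
\]
then satisfies, along the unforced system,
\begin{equation}\label{energy}
E\asymp|z|^2+P(|y|),\qquad -\dot E=\sum_i\pi_iz_i\Psi(z_i)\asymp|z|g(|z|).
\end{equation}
In particular, solutions are bounded and the origin is stable. For $E>0$ put
\[
U=\sqrt E,\qquad Y=P^{-1}(E),\qquad \Theta(E)=\frac U{g(U)}+\frac Y{h(Y)}.
\]
Then $|z|\lesssim U$, $|y|\lesssim Y$ and $Yf(Y)=U^2=E$. Moreover,
\begin{equation}\label{subst}
\frac{U}{g(U)}\frac{dE}{E}=\frac{2\,dU}{g(U)},\qquad
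\frac{Y}{h(Y)}\frac{dE}{E}\asymp\frac{dY}{h(Y)}.
\end{equation}

\emph{Step 1: sufficiency.} Let $I_0<\infty$. By \eqref{subst}, $\int_0^E\Theta(r)\,dr/r$ is finite, and hence so is $N(E)=\int_0^E\Theta(r)\,dr$. Since $\Theta(r)\asymp\Theta(E)$ for $E/2\le r\le E$, we have $N(E)\gtrsim E\Theta(E)$.

Consider the cross term $X=y^TBz$. If $h(Y)\le U$, then $Y/U\le Y/h(Y)$. Otherwise $g(U)<f(Y)=U^2/Y$, so $Y/U<U/g(U)$. In both cases $Y/U\le\Theta(E)$, and therefore
\begin{equation}\label{Xb}
|X|\lesssim YU\le E\Theta(E)\lesssim N(E).
\end{equation}
By \eqref{energy}, there are $c,C>0$ such that
\[
\dot X=z^TBz-\sum_i\pi_iy_i\big(\Phi(y_i)+\Psi(z_i)\big)\le-cE+C\big(|z|^2+Yg(|z|)\big).
\]
For each $\zeta\in(0,1)$ there is a constant $C_\zeta$ with
\begin{equation}\label{absorb}
\max\big\{|z|^2,\ Yg(|z|)\big\}\le\zeta E+C_\zeta\,\Theta(E)\,|z|g(|z|).
\end{equation}
Indeed, if $|z|^2>\zeta E$, then $|z|\asymp U$, so $|z|^2\lesssim(U/g(U))|z|g(|z|)$. If $Yg(|z|)>\zeta E$, then $g(|z|)>\zeta f(Y)$. This gives $|z|\gtrsim h(Y)$, so $Yg(|z|)\lesssim(Y/h(Y))|z|g(|z|)$.

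Fix $\zeta\le c/(4C)$ and let $W=N(E)+\omega X$ with $\omega>0$ small. By \eqref{energy}, \eqref{Xb} and \eqref{absorb},
\[
\tfrac12N(E)\le W\le2N(E),\qquad \dot W=\Theta(E)\dot E+\omega\dot X\le-\tfrac12\omega cE
\]
as long as $E>0$. The quantity $S=N^{-1}(W/2)$ then satisfies $0<S\le E$ and $\Theta(S)\dot S\le-\omega cS/4$. Consequently, a solution with initial energy $E_0$ reaches the origin within the time
\begin{equation}\label{Tbound}
\frac4{\omega c}\int_0^{E_0}\Theta(r)\frac{dr}r\ \asymp\ \int_0^{\sqrt{E_0}}\frac{dr}{g(r)}+\int_0^{P^{-1}(E_0)}\frac{dr}{h(r)}.
\end{equation}
This bound tends to zero with $E_0$. It is bounded over all $E_0$ if $I_\infty<\infty$.

\emph{Step 2: necessity.} We show that $I_0=\infty$ produces solutions starting arbitrarily near the origin that never reach it, and that $I_\infty=\infty$ gives $T_{\max}=\infty$.

By \eqref{energy}, $\dot U\ge-C'g(U)$ for some constant $C'$. Lowering $U$ from $U_1$ to $U_2$ therefore takes at least $C'^{-1}\int_{U_2}^{U_1}dr/g$. This proves the assertion if $\int dr/g$ diverges at the end in question, $0$ or $\infty$.

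Suppose instead that $\int dr/g$ converges and $\int dr/h$ diverges at that end. Then $Q\to0$ there. Otherwise A3 would give $h(Y)^2=Q(Y)U^2\gtrsim U^2$ near that end, so that
\[
\frac Y{h(Y)}\lesssim\frac YU=\frac U{g(h(Y))}\lesssim\frac U{g(U)},
\]
and $\int dr/h$ would converge by \eqref{subst}.

Choose $C_0\ge1$ with $\Phi\le C_0f$ and $\Psi\ge g/C_0$ on $(0,\infty)$, and choose $A$ with $A^\gamma\ge C_0(C_0+1)$. Let $\delta=\|z\|$ and $r=|y|>0$. On the strip $Ah(r)\le\delta\le2Ah(r)$, Lemma~\ref{l1} and \eqref{pt} give
\[
\dot\delta\le-\frac{g(\delta)/C_0-C_0f(r)}{\bar\xi}\le-\frac{f(r)}{\bar\xi},
\qquad
\Big|\frac d{dt}h(r)\Big|\le\frac{\Gamma h(r)}r\chi\delta\le2A\Gamma\chi\,Q(r)f(r).
\]
Thus $\delta-Ah(r)$ decreases on the strip whenever $Q(r)<1/(2A^2\Gamma\chi\bar\xi)$. This holds on an interval $D$ adjacent to the end in question. A solution starting with $z=0$ and $r\in D$ therefore satisfies $\delta\le Ah(r)$, and hence
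\[
\dot r\ge-\chi Ah(r),
\]
for as long as $r\in D$.

At the end $0$, a small initial energy keeps $r$ below the upper endpoint of $D$, and $\int_0dr/h=\infty$ prevents $r$ from reaching $0$. At the end $\infty$, the time needed to leave $D$ tends to infinity with the initial value of $r$, because $\int^\infty dr/h=\infty$.

\emph{Step 3: the general case.} Order the strongly connected components so that $M$ is block lower triangular. Each diagonal block $M_\nu$ is a nonsingular M-matrix and $\Pi_\nu M_\nu$ is symmetric, so Steps 1 and 2 apply to it. Block $\nu$ of \eqref{err} reads
\[
\dot z_\nu=-M_\nu\big(\Phi(y_\nu)+\Psi(z_\nu)\big)+b_\nu,
\]
where $b_\nu$ is a continuous function of $\bar a$ and of the earlier blocks, and vanishes when these do. The block energy satisfies $\dot E_\nu\lesssim\sqrt{E_\nu}\,|b_\nu|$. By induction, no solution escapes in finite time.

If $I_0<\infty$, the blocks settle one after another once $\bar a=0$. If also $I_\infty<\infty$ and $\kappa>0$, then \eqref{Te} and \eqref{Tbound} bound the total time uniformly. For stability, let $\bar a=0$ and let the initial state be small. Inductively, $b_\nu$ is small and vanishes after a short time, so $E_\nu$ stays small and block $\nu$ settles in a short time by \eqref{Tbound}.

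Necessity follows by applying Step 2 to solutions in which every block except the last is zero.
\end{proof}

For a general directed graph the energy \eqref{energy} is not available, and the function $Q$ becomes decisive. To include bounded feedback, let $\sat_L$ denote projection onto $[-L,L]$, and put
\[
f_L=f\circ\sat_L,\qquad g_L=g\circ\sat_{2h(L)},\qquad h_L=h\circ\sat_L\qquad(0<L\le\infty).
\]
For $L=\infty$ these are $f,g,h$.

\begin{theorem}\label{t2}
Suppose that A2 and A3 hold, and let $\Phi=kf$, $\Psi=kg$ with $k>0$.
\begin{itemize}
\item[(i)] Tracking is locally finite-time for every $k$ and every directed graph satisfying A1 if and only if
\[
I_0<\infty\quad\text{and}\quad Q(0)=0.
\]
In that case, for each such graph and each $k$, the bounded law $\Phi=kf_L$, $\Psi=kg_L$ gives finite-time tracking for all sufficiently small $L$.
\item[(ii)] Every directed graph satisfying A1 admits a gain $k$ that gives finite-time tracking if and only if
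\[
I_0<\infty\quad\text{and}\quad \sup_{r>0}Q(r)<\infty.
\]
In that case every $k\ge K\sup Q$ works, where $K$ depends only on $\bar\xi,\chi,\gamma,\Gamma$.
\item[(iii)] Let $\kappa>0$. Statement (ii) holds with ``fixed-time'' in place of ``finite-time'' and $I_0+I_\infty$ in place of $I_0$. Under these conditions, on every directed graph satisfying A1,
\begin{equation}\label{limit}
\lim_{k\to\infty}T_{\max}=\int_0^\infty\frac{dr}{h(r)}.
\end{equation}
\end{itemize}
The sufficiency statements and \eqref{limit} hold without A3.
\end{theorem}

\begin{proof}
There are four steps. The first shows that $z$ follows $-h_L(y)$ over a short interval, with an accuracy that is uniform over all amplitudes. The second and third deduce sufficiency and \eqref{limit}. The fourth constructs the counterexample.

Fix $0<\varepsilon\le1/(10\chi)$, take $\mu,\theta$ from Lemma~\ref{l2}, and put
\[
K_\varepsilon=\frac{3\bar\xi}{\varepsilon\mu\theta}.
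\]
The constant $K$ in the theorem is $K_\varepsilon$ for $\varepsilon=1/(10\chi)$. In Steps 1--3 we use $\Phi=kf_L$ and $\Psi=kg_L$ with $0<L\le\infty$.

\emph{Step 1: one short interval.} For $R>0$ write
\[
\ell=\min\{R,L\},\qquad H=h(\ell)=h_L(R),\qquad \Delta=\theta\ell/H,
\]
and suppose that
\begin{equation}\label{gain}
k\ge K_\varepsilon Q(\ell),\qquad |\bar a(t)|\le k\mu f(\ell)\quad\text{for all }t.
\end{equation}
Let $|y(t')|=R$ and $\|z(t')\|\le2H$, and put $R'=|y(t'+\Delta)|$. We claim that
\begin{gather}
|y|\le2R,\quad|z|\le4\chi H\quad\text{on }[t',t'+\Delta],\label{s1}\\
|R-R'-\theta\ell|\le5\chi\varepsilon\theta\ell,\qquad \|z(t'+\Delta)\|\le2h_L(R').\label{s2}
\end{gather}

Set $y^*=y(t')$, $z^*=-h_L(y^*)$ and $\delta=\|z-z^*\|$. Then $|z^*|=H$ and $\delta(t')\le3H$. Suppose that $|y-y^*|\le4\chi\theta\ell$ and $\delta\ge\varepsilon H$, and take $i,\sigma$ from Lemma~\ref{l1}. The function $g_L$ is nondecreasing and equals $g$ on $[-2H,2H]$, so \eqref{inc} gives
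\[
\sigma g_L(z_i)\ge g(\sigma z_i^*+\varepsilon H)\ge-\sigma f_L(y_i^*)+3\mu f(\ell).
\]
Since $\sat_L$ is $1$-Lipschitz, \eqref{mod} gives $|f_L(y_i)-f_L(y_i^*)|\le\mu f(\ell)$. With the bound on $\bar a$ in \eqref{gain} we obtain
\begin{equation}\label{fast}
\dot\delta\le-k\mu f(\ell)/\bar\xi .
\end{equation}
Hence $\delta\le3H$ and $|z|\le H+3\chi H\le4\chi H$ for as long as $|y-y^*|\le4\chi\theta\ell$. At this speed $y$ cannot leave that ball before $t'+\Delta$. This proves \eqref{s1}.

By \eqref{fast}, $\delta$ falls to $\varepsilon H$ within the time $3H\bar\xi/(k\mu f(\ell))$, which is at most $\varepsilon\Delta$ by \eqref{gain}. It then stays at most $\varepsilon H$ until $t'+\Delta$. Therefore
\begin{equation}\label{euler}
\big|y(t'+\Delta)-\big(y^*-\Delta h_L(y^*)\big)\big|\le\chi\int_{t'}^{t'+\Delta}\delta\,dt\le4\chi\varepsilon\theta\ell .
\end{equation}
For $0\le x\le R$ we have $x-\Delta h_L(x)\ge-\theta\ell\ge-(R-\theta\ell)$. We also have $x-\Delta h_L(x)\le R-(1-\varepsilon)\theta\ell$. This is clear for $x\le R-\theta\ell$, and for larger $x$ it follows from $h_L(x)\ge(1-\varepsilon)H$, which holds by \eqref{mod}. At $x=R$ the value is exactly $R-\theta\ell$. By oddness,
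\[
R-\theta\ell\le|y^*-\Delta h_L(y^*)|\le R-(1-\varepsilon)\theta\ell .
\]
Together with \eqref{euler}, this gives the first part of \eqref{s2}. Now \eqref{mod} gives $h_L(R')\ge(1-\varepsilon)H$, so $\|z(t'+\Delta)\|\le(1+\varepsilon)H\le2h_L(R')$. The claim is proved.

Since $(1-\varepsilon)H\le h_L\le H$ on $[R',R]$, we also obtain
\begin{equation}\label{riem}
(1-5\chi\varepsilon)\Delta\le\int_{R'}^R\frac{dr}{h_L(r)}\le\frac{1+5\chi\varepsilon}{1-\varepsilon}\,\Delta .
\end{equation}

\emph{Step 2: boundedness and stability.} In this step and the next, assume that
\begin{equation}\label{allgain}
k\ge K_\varepsilon Q(\ell)\qquad\text{for every finite }\ell\in(0,L].
\end{equation}
Suppose that \eqref{gain} holds for some $R$, and consider a solution starting in the set
\[
\Omega_R=\{|y|\le R,\ \|z\|\le2H\}.
\]
When $|y|\le R$ and $\|z\|\ge2H$, the norm $\|z\|$ decreases. This follows from Lemma~\ref{l1}, because $g(2H)-g(H)\ge3\mu f(\ell)$. So the solution stays in $\Omega_R$ until $|y|=R$. By Step 1 it then obeys \eqref{s1} for the time $\Delta$, at the end of which it is again in $\Omega_R$. Repeating the argument shows that the bounds in \eqref{s1} hold for all future times.

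For $\bar a=0$, every $R$ is allowed, and letting $R\to0$ proves Lyapunov stability. If $L=\infty$ and $\bar a$ is bounded, every large $R$ is allowed, so all closed-loop solutions are bounded. If $L<\infty$, then $\dot z$ is bounded. In neither case can a solution escape before the estimator has converged.

\emph{Step 3: settling time.} Let $\bar a=0$ and $I_0<\infty$, and put
\[
\Omega=\{\|z\|\le2h_L(|y|)\}.
\]
Outside $\Omega$, with $\delta=\|z\|$, we have $f_L(|y|)\le g(\min\{\delta/2,h(L)\})\le2^{-\gamma}g_L(\delta)$. Lemma~\ref{l1} gives $\dot\delta\le-(1-2^{-\gamma})kg_L(\delta)/\bar\xi$. The solution thus enters $\Omega$ within the time
\begin{equation}\label{entry}
\frac{\bar\xi}{(1-2^{-\gamma})k}\int_0^{\delta(t_0)}\frac{dr}{g_L(r)}.
\end{equation}

From a state in $\Omega$ with $|y|=R>0$, \eqref{s2} allows Step 1 to be applied repeatedly. The successive radii satisfy $0<R_{j+1}\le R_j-\theta\min\{R_j,L\}/2$, so they tend to zero. By \eqref{s1}, the state tends to zero as well. Since the origin is stable, it is not reached earlier and is never left. Summing \eqref{riem} shows that the remaining settling time $T$ satisfies
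\begin{equation}\label{two}
\frac{1-\varepsilon}{1+5\chi\varepsilon}\int_0^R\frac{dr}{h_L(r)}\le T\le\frac1{1-5\chi\varepsilon}\int_0^R\frac{dr}{h_L(r)}.
\end{equation}
Thus \eqref{allgain} and $I_0<\infty$ imply finite-time tracking.

If $Q(0)=0$, then for any given $k$, condition \eqref{allgain} holds for all small $L$. The saturated and unsaturated laws agree near the origin, so this proves sufficiency in (i). Taking $L=\infty$ proves sufficiency in (ii).

If in addition $I_\infty<\infty$, then for $k\ge K_\varepsilon\sup Q$, \eqref{entry} and \eqref{two} give
\[
\frac{1-\varepsilon}{1+5\chi\varepsilon}\int_0^\infty\frac{dr}h\le T_{\max}\le
\frac1{1-5\chi\varepsilon}\int_0^\infty\frac{dr}h+\frac{\bar\xi}{(1-2^{-\gamma})k}\int_0^\infty\frac{dr}g .
\]
With \eqref{Te}, this proves sufficiency in (iii). Letting $k\to\infty$ and then $\varepsilon\to0$ proves \eqref{limit}.

\emph{Step 4: necessity.} The integral conditions are necessary by Theorem~\ref{t1}, applied to a single agent. For the conditions on $Q$, put
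\[
\vartheta=\max_{0\le x\le1}(x^\gamma-x^\Gamma)<1,
\]
and choose $p\in(0,1/2]$ so small that $c:=1-p-p^2-(1+2p)\vartheta>0$. Take four agents with $p_i=p$, $w_{12}=w_{23}=w_{34}=w_{41}=1$, and no other edges. This graph satisfies A1 and depends only on $\gamma,\Gamma$.

Consider the system
\begin{equation}\label{red}
\dot y=z,\qquad \dot z=-k\big((1+p)I+J\big)\big(f(y)+g(z)\big),\qquad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\end{equation}
with $y,z\in\mathbb R^2$. Because $f$ and $g$ are odd, each of its solutions gives the unforced solution $(y_1,y_2,-y_1,-y_2)$ of the four agents.

We first note that
\begin{equation}\label{skew}
|y^TJf(y)|\le\vartheta\,y^Tf(y).
\end{equation}
By symmetry, assume that $|y_2|=x|y_1|$ with $0\le x\le1$ and $y_1\ne0$. Both $x$ and $x'=f(|y_2|)/f(|y_1|)$ lie in $[x^\Gamma,x^\gamma]$. Hence $|y^TJf(y)|=P(|y_1|)\,|x-x'|\le\vartheta P(|y_1|)$, which gives \eqref{skew}.

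Let $Z=y^T(pI+J)z$, a perturbed angular momentum. We have
\[
(pI+J)\big((1+p)I+J\big)=-(1-p-p^2)I+(1+2p)J,
\]
so \eqref{red} and \eqref{skew} give
\[
\dot Z\ge p|z|^2+k\big(cP(|y|)-6|y|g(|z|)\big).
\]
Define $r\ge0$ by $f(r)=12g(|z|)/c$. Then $6|y|g(|z|)=\frac c2|y|f(r)\le\frac c2\big(P(|y|)+P(r)\big)$. Moreover $h(r)\asymp|z|$. Hence, with a constant $C$ independent of $k$,
\begin{equation}\label{chet}
\dot Z\ge p|z|^2+\frac{kc}2\big(P(|y|)-P(r)\big),\qquad
P(r)=\frac{h(r)^2}{Q(r)}\le\frac{C|z|^2}{Q(r)}\quad(z\ne0).
\end{equation}

Suppose that $Q(0)>kcC/p$. This is true for small $k$ if $Q(0)>0$, and for every $k$ if $Q(0)=\infty$. By \eqref{chet}, $\dot Z\ge\frac p2|z|^2+\frac{kc}2P(|y|)$ on a compact neighbourhood of the origin. Suppose that a solution with $Z(t_0)>0$ stayed in this neighbourhood. It would remain bounded away from the origin, because $Z\ge Z(t_0)$. Then $Z$ would grow at least linearly, which is impossible on a compact set. Since $Z>0$ whenever $y=z\ne0$, the origin is unstable. This proves necessity in (i).

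If $\sup Q=\infty$, then A3 and the continuity of $Q$ give $Q(0)=\infty$ or $Q(\infty)=\infty$. In the first case the origin is unstable for every $k$, as just shown. In the second case, \eqref{chet} gives for every $k$ a constant $C_k$ such that
\[
\dot Z\ge\frac p2|z|^2+\frac{kc}2P(|y|)-C_k .
\]
So $\dot Z\ge1$ outside a compact set. If $Z(t_0)$ exceeds the maximum of $Z$ on that set, then $Z$ increases at rate at least $1$ for as long as the solution exists, and the solution cannot converge. This proves necessity in (ii) and (iii).
\end{proof}

For functions with power asymptotics, the criteria become inequalities between exponents.

\begin{corollary}\label{c1}
Let $f,g$ be of power type. Suppose that they are asymptotic to positive multiples of $r^{\alpha_1},r^{\alpha_2}$ as $r\downarrow0$, and of $r^{\rho_1},r^{\rho_2}$ as $r\to\infty$. Under A1 and A2, with $\Phi=kf$, $\Psi=kg$ and $\kappa>0$, each condition below is necessary and sufficient. Here ``balanced'' means componentwise detail-balanced.
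\begin{center}\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Graphs and gains & Tracking & Condition\\
\hline
any balanced graph, any $k$ & finite-time & $\alpha_1<\alpha_2<1$\\
 & fixed-time & the preceding line and $1<\rho_2<\rho_1$\\
all directed graphs, all $k$ & locally finite-time & $\alpha_1<\alpha_2<\frac{2\alpha_1}{1+\alpha_1}$\\
all directed graphs, suitable $k$ & finite-time & $\alpha_1<\alpha_2\le\frac{2\alpha_1}{1+\alpha_1}$ and $\rho_2\ge\frac{2\rho_1}{1+\rho_1}$\\
 & fixed-time & the preceding line and $1<\rho_2<\rho_1$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
As $r\downarrow0$, the functions $h$ and $Q$ are asymptotic to positive multiples of $r^{\alpha_1/\alpha_2}$ and $r^{2\alpha_1/\alpha_2-1-\alpha_1}$. The same holds at infinity with $\rho_1,\rho_2$. So A3 holds and Theorems~\ref{t1} and~\ref{t2} apply. Note that $\alpha_1<\alpha_2\le2\alpha_1/(1+\alpha_1)$ already implies $\alpha_2<1$.
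\end{proof}

We now return to the controller of \cite{Ge}. There, $\kappa=0$, $\Phi(r)=\varphi(\sig(r)^{\alpha_1})$ and $\Psi(r)=\psi(\sig(r)^{\alpha_2})$ with $\alpha_1,\alpha_2>0$. The functions $\varphi,\psi$ are continuous, odd and positive on $(0,\infty)$, with $\varphi(r)=c_1r+o(r)$ and $\psi(r)=c_2r+o(r)$ at $0$ for some $c_1,c_2>0$. We make explicit two properties on which the Lyapunov argument of \cite{Ge} relies: $\varphi$ and $\psi$ act componentwise, and $\int_0^\infty\Phi=\infty$. Both hold for the linear, saturation and $\tanh$ functions proposed there.

\begin{corollary}\label{c2}
For this controller, under A2, the following statements hold.
\begin{itemize}
\item[(i)] On any undirected graph satisfying A1, tracking is finite-time if and only if $\alpha_1<\alpha_2<1$.
\item[(ii)] Let $\varphi(r)=c_1r$ and $\psi(r)=c_2r$. Every directed graph satisfying A1 admits gains $c_1,c_2>0$ that give finite-time tracking if and only if \eqref{hom} holds. Even under \eqref{hom}, some positive gains make the origin unstable on a directed cycle of four agents.
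\end{itemize}
\end{corollary}

\begin{proof}
(i) The energy $E$ is proper and satisfies $\dot E\lesssim\sqrt E\,|\bar a|$. Hence every solution is bounded, and the origin of the unforced system is stable. On every bounded interval $(0,R]$ we have $\Phi\asymp r^{\alpha_1}$ and $\Psi\asymp r^{\alpha_2}$. Choose $R$ larger than the bound on the solution under study, and modify $\Phi,\Psi$ outside $[-R,R]$ so that these relations hold on $(0,\infty)$. This changes neither that solution nor the behaviour near the origin. Theorem~\ref{t1}(i) now gives both implications.

(ii) Take $f=\Phi$ and $g=\Psi$. Then $I_0<\infty$ exactly when $\alpha_1<\alpha_2<1$. The function $Q$ is a multiple of $r^{2\alpha_1/\alpha_2-1-\alpha_1}$, so it is bounded exactly when $\alpha_2=2\alpha_1/(1+\alpha_1)$. Together these conditions are equivalent to \eqref{hom}. Theorem~\ref{t2}(ii) gives the equivalence, since its counterexamples depend only on $\gamma,\Gamma$ and so are independent of $c_1,c_2$. Under \eqref{hom} we have $Q(0)>0$, so Step 4 gives instability when both gains are multiplied by a small factor.
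\end{proof}

Finally, the interval between changes of formation can be prescribed.

\begin{corollary}\label{c3}
Suppose that A2 holds. Let $T>0$, and let a finite family of directed graphs on the $n$ agents be given, each satisfying A1. Choose $f,g$ with $I_0+I_\infty<\infty$, $\sup Q<\infty$ and $\int_0^\infty dr/h<T$, and let $\Phi=kf$, $\Psi=kg$. Then the following holds for all sufficiently large $k$ and $\kappa$. If the formation and the graph change at times with $t_{s+1}-t_s>T$, then \eqref{goal} holds on every interval $[t_s+T,t_{s+1})$, for all initial states and all formations.
\end{corollary}

\begin{proof}
By \eqref{Te} and \eqref{limit}, large $k$ and $\kappa$ give $T_e+T_{\max}<T$ on every graph of the family. This settles the first interval. By \eqref{est}, $\bar a$ remains zero after each switch. On every later interval the system is therefore unforced, and it settles within $T_{\max}$ from any state.
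\end{proof}

\begin{remark}
The results use the model only through the identity $\ddot q_i=u_i$. For uncertain manipulators this identity can be enforced by a standard integral sliding mode \cite{US}, at the price of a discontinuous torque. Suppose that $\dot{\mathcal H}_i-2\mathcal C_i$ is skew-symmetric. Let $\dot v_i=u_i$, $v_i(t_0)=\dot q_i(t_0)$ and $\varsigma_i=\dot q_i-v_i$. Take $\tau_i=-\varrho_i\varsigma_i/|\varsigma_i|_2$, where $\varrho_i$ is a known continuous upper bound for the Euclidean norm $|\mathcal H_iu_i+\mathcal C_iv_i+G_i|_2$. Then $\varsigma_i^T\mathcal H_i\varsigma_i$ is nonincreasing and starts at zero, so $\ddot q_i=u_i$.
\end{remark}

\section{Examples}

The following examples are worked out analytically.

\begin{example}
The simulation in \cite{Ge} uses an undirected graph, linear $\varphi,\psi$ and $\alpha_1=0.2$, for which \eqref{hom} permits only $\alpha_2=1/3$. By Corollary~\ref{c2}, tracking on that graph is finite-time exactly for $0.2<\alpha_2<1$. For directed graphs this interval splits into three parts.
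\begin{itemize}
\item If $0.2<\alpha_2<1/3$, tracking is locally finite-time on every leader-rooted graph for all gains, and sufficiently low saturation levels make it global. Without saturation, the four-cycle has nonconvergent solutions for all gains.
\item If $\alpha_2=1/3$, a sufficiently large common gain gives finite-time tracking on any given leader-rooted graph.
\item If $1/3<\alpha_2<1$, the origin is unstable on the four-cycle for all gains.
\end{itemize}
\end{example}

\begin{example}
Given $T_*>0$, take
\[
g(r)=\sig(r)^{2/3}+\sig(r)^{6/5},\qquad
h(r)=\frac{2\pi}{T_*}\big(\sig(r)^{3/4}+\sig(r)^{5/4}\big),\qquad f=g\circ h .
\]
Then $(\alpha_1,\alpha_2)=(1/2,2/3)$ and $(\rho_1,\rho_2)=(3/2,6/5)$, so the last condition of Corollary~\ref{c1} holds. The substitution $r=x^4$ gives $\int_0^\infty dr/h=T_*$. Hence $T_{\max}\to T_*$ as $k\to\infty$ on every leader-rooted graph, and Corollary~\ref{c3} applies to every $T>T_*$.
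\end{example}

\begin{example}
The criteria also cover laws that are linear up to logarithms, which have no homogeneous approximation of nonzero degree. Let $b_1,b_2>0$, $A>\max\{b_1,b_2\}^2/4$ and $\Lambda(r)=(A+\log^2|r|)^{1/2}$. The functions
\[
h(r)=r\Lambda(r)^{b_1},\qquad g(r)=r\Lambda(r)^{b_2},\qquad f=g\circ h
\]
are of power type, and $Q\sim\Lambda^{b_1-b_2}$ at both ends. Let $\kappa>0$. On a leader-rooted, componentwise detail-balanced graph, tracking is fixed-time if and only if $b_1>1$ and $b_2>1$. It can be made fixed-time on every leader-rooted directed graph if and only if $1<b_1\le b_2$.
\end{example}

\section{Conclusion}

For PD laws of power type satisfying A3, finite-time and fixed-time formation tracking are decided by scalar quantities. Integrability of $1/g+1/h$ is the whole criterion on componentwise detail-balanced graphs. Boundedness of $Q$ is exactly the additional condition needed to handle every leader-rooted directed graph with a suitable gain. For pure powers, the relation \eqref{hom} is thus unnecessary on the graphs considered in \cite{Ge} and necessary for the class of all directed graphs.

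The gain bound in Theorem~\ref{t2} depends on the graph and is not claimed to be sharp. The least admissible gain on a given graph, necessity without A3, and switching without a dwell time are not settled here.

\begin{thebibliography}{99}
\bibitem{Ge} M.-F. Ge, Z.-H. Guan, C. Yang, T. Li and Y.-W. Wang, Time-varying formation tracking of multiple manipulators via distributed finite-time control, \emph{Neurocomputing} 202 (2016), 20--26; arXiv:1607.07535.

\bibitem{CRM} Y. Cao, W. Ren and Z. Meng, Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking, \emph{Systems Control Lett.} 59 (2010), 522--529.

\bibitem{WH} X. Wang and Y. Hong, Finite-time consensus for multi-agent networks with second-order agent dynamics, \emph{Proc. 17th IFAC World Congress}, 2008.

\bibitem{Pol} A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, \emph{IEEE Trans. Automat. Control} 57 (2012), 2106--2110.

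\bibitem{Zuo} Z. Zuo, B. Tian, M. Defoort and Z. Ding, Fixed-time consensus tracking for multiagent systems with high-order integrator dynamics, \emph{IEEE Trans. Automat. Control} 63 (2018), 563--570.

\bibitem{DC} Y. Dong and Z. Chen, Fixed-time synchronization of networked uncertain Euler--Lagrange systems, arXiv:2202.07866, 2022.

\bibitem{LLP} Z. Li, Z. Liu and G. Pang, Finite-time consensus control for second-order multi-agent systems based on position information, \emph{Proc. MTNS}, 2018.

\bibitem{LPWZ} M. Li, A. Polyakov, S. Wang and G. Zheng, Finite-time non-overshooting leader-following consensus control for multi-agent systems, arXiv:2412.07855, 2024.

\bibitem{AL} R. Aldana-L\'opez, Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems, arXiv:2609.12250, 2026.

\bibitem{Haimo} V. T. Haimo, Finite time controllers, \emph{SIAM J. Control Optim.} 24 (1986), 760--770.

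\bibitem{ZSZ} A. Zavala-R\'io, T. Sanchez and G. I. Zamora-G\'omez, On the continuous finite-time stabilization of the double integrator, \emph{SIAM J. Control Optim.} 60 (2022).

\bibitem{Shi} X. Shi, Finite-time stabilization of inertial optimization dynamics via nonlinear feedback, arXiv:2612.00819, 2026.

\bibitem{YCC} W. Yu, G. Chen and M. Cao, Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems, \emph{Automatica} 46 (2010), 1089--1095.

\bibitem{MM} M. Malisoff and F. Mazenc, \emph{Constructions of Strict Lyapunov Functions}, Springer, 2009.

\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.

\bibitem{US} V. Utkin and J. Shi, Integral sliding mode in systems operating under uncertainty conditions, \emph{Proc. 35th IEEE Conference on Decision and Control}, 1996.
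\end{thebibliography}

\end{document}
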